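# Rank Similarity, Dynamic Regimes, and Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When treatment is confounded, knowing what a drug did for the subjects who took it does not tell us what it would do for the others. A further assumption must carry the effect from one group to the other. For a continuous outcome, a common choice is to assume that the drug moves quantiles by the same map in both groups. This appears to restrict only the effect of treatment, and to leave the groups free to differ in prognosis by any amount.

Robins (1993; 1997, Sec. 9) made this assumption for time-varying treatments under the name *no current treatment interaction* (NCTI). Combined with an identified structural nested distribution model (SNDM), it identifies the law of the outcome under every regime, dynamic or not, without sequential randomization. For a single treatment it follows from the *rank similarity* condition of Chernozhukov and Hansen (2005), on which instrumental variable quantile regression rests. In this paper I ask how much unmeasured confounding these assumptions allow when further treatment can follow. As a rule, they allow none.

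The first result concerns NCTI. If a later treatment shifts the outcome and a continuous covariate is measured in between, NCTI implies that the current treatment is unconfounded (Theorem 4.1). A binary covariate suffices if selection into treatment is monotone in one tail of the outcome (Theorem 4.2). Under these conditions, once the last treatment is randomized, NCTI is equivalent to the assumption it was meant to replace.

The main result concerns the much weaker assumption that one treatment is rank similar when a given policy governs later care. Suppose that, at a single value of the outcome, there is selection on the outcome and the effect of the treatment depends on later care. Then rank similarity fails for almost every randomized policy (Theorem 5.1 and Corollary 5.1). No model is assumed, and the distribution functions need only be continuous and strictly increasing. The proof shows that a surface built from these functions is doubly ruled, and then that it is a plane.

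Earlier work has examined rank similarity in other ways. Dong and Shen (2018) and Frandsen and Lefgren (2018) test it using baseline covariates. Chernozhukov, Hansen and Wüthrich (2020) discuss settings in which it fails, and Han (2021) uses a sequential version for fixed treatment sequences. The closest results I know concern parallel trends. Roth and Sant'Anna (2023) determine when that assumption survives every change of outcome scale, and I follow them in asking when an assumption survives a change that ought to be irrelevant. Shahn et al. (2022) argue informally that parallel trends under all regimes leaves no room for additive effect modification by unmeasured confounders. The results below are exact, and what they exclude is the confounding itself.

Section 2 gives an example and Section 3 the definitions. Sections 4 and 5 contain the two results. Section 6 gives a replacement for NCTI that identifies the law under every regime and permits arbitrary confounding. The longer proofs are in the Appendices.

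## 2. A Hypothetical Study

Physicians give a first drug ($A_0$) at their discretion. A binary marker $L_1$ is then recorded, and a second drug ($A_1$) is assigned at random. Among subjects with $A_0=1$, half have $L_1=1$. At either value of the marker, their five-year survival is .8 with the second drug and .2 without it.

An analyst believes that subjects with $A_0=0$ are frailer, and that without any treatment their hazard would be twice that of the others. Their survival function would then be the square of that of the others. Under NCTI each regime transforms time in the same way in both groups, so the squaring persists under every regime. For the four regimes that give the first drug to all, the analyst obtains these five-year survival probabilities.

| Second drug given to | nobody | $L_1=1$ only | $L_1=0$ only | everybody |
|---|---|---|---|---|
| Subjects with $A_0=1$ | .20 | .50 | .50 | .80 |
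| Subjects with $A_0=0$, by NCTI | .04 | .25 | .25 | .64 |

The second row is impossible. A subject's outcomes under the two middle regimes are, in some order, his outcomes under the two outer regimes. The middle entries must therefore have the same sum as the outer entries, but

$$.25+.25\neq .04+.64. \tag{2.1}$$

With hazard ratio $c>0$ we would need $2(.5)^c=(.2)^c+(.8)^c$, which forces $c=1$.

One might blame the proportional hazards form of the confounding. One might instead blame NCTI for comparing regimes that differ at the second visit. Sections 4 and 5 take up these objections in turn.

## 3. Confounding Curves

### 3.1. Data and Regimes

The data on a subject are $L_0,A_0,\dots,L_K,A_K,Y$, in temporal order. The covariates $L_m$ are Euclidean vectors, the treatments $A_m$ are dichotomous, and $Y$ is real. Overbars denote histories.

Each subject has counterfactuals $L_m(\bar a_{m-1})$ and $Y(\bar a_K)$, which equal the observed variables at the observed treatments. A regime $g$ assigns each treatment as a measurable function of the covariate history. Its outcome $Y_g$ is obtained by successive substitution, as in Robins (1986). Thus two regimes that give a subject the same treatments give him the same outcome. This is the fact used in (2.1).

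Let $h=(\bar\ell_m,\bar a_{m-1})$ be a history just before treatment $m$. We fix regular conditional laws given each history, and at $h$ we consider only regimes consistent with $h$. Write $p=P(A_m=1\mid h)$ and

$$u_g(y)=P(Y_g\le y\mid h,A_m=0),\qquad v_g(y)=P(Y_g\le y\mid h,A_m=1).$$

We assume throughout that $0<p<1$ and that every $u_g$ and $v_g$ is continuous and strictly increasing on $\mathbb R$. There is *no confounding at $h$* if $u_g=v_g$ for all $g$. Sequential randomization, Eq. (3.10) of Robins (1997), says that there is no confounding at any history.

### 3.2. Rank Similarity and NCTI

The *confounding curve* of $Y_g$ is

$$\varphi_g=v_g\circ u_g^{-1},$$

extended to an increasing homeomorphism of $[0,1]$. The *selection function* of $Y_g$ is $\pi_g(y)=P(A_m=1\mid h,Y_g=y)$. By Bayes' rule,

$$p\,(1-\pi_g)\,dv_g=(1-p)\,\pi_g\,du_g. \tag{3.1}$$

Hence $\pi_g$ is almost surely constant on an interval $I$ if and only if $\varphi_g$ is affine on $u_g(I)$. If $\pi_g$ is monotone on $I$, then $\varphi_g$ is convex or concave on $u_g(I)$.

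**Definition:** $Y_g$ and $Y_{g'}$ are *rank similar* at $h$ if the quantile–quantile map between them is the same in both treatment groups, that is, $u_{g'}^{-1}\circ u_g=v_{g'}^{-1}\circ v_g$. Equivalently, $\varphi_g=\varphi_{g'}$.

NCTI says that every $Y_g$ is rank similar to the outcome when treatment is withheld from time $m$ on. So NCTI holds at $h$ if and only if there is one curve $\varphi$ with

$$v_g=\varphi\circ u_g\quad\text{for all }g. \tag{3.2}$$

There is then no confounding at $h$ if and only if $\varphi$ is the identity.

## 4. NCTI and Sequential Randomization

Fix $h$, a time $k>m$, and regimes $g,g'$ that agree before time $k$. Let $Z$ be the covariate history through time $k$ under either of them. For a Borel set $B$, let $g_B$ be the regime that follows $g'$ if $Z\in B$ and follows $g$ otherwise. Define

$$s(B,y)=E\big[I(Z\in B)\{I(Y_{g'}\le y)-I(Y_g\le y)\}\mid h,A_m=0\big],$$

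and define $t(B,y)$ in the same way given $A_m=1$. Both are signed measures in $B$. Applying (3.2) to $g_B$ gives

$$\varphi\{u_g(y)+s(B,y)\}=v_g(y)+t(B,y). \tag{4.1}$$

### 4.1. A Continuous Covariate

**Theorem 4.1:** Suppose NCTI holds at $h$ and each $s(\cdot,y)$ has no atoms, as when $Z$ has a continuously distributed component. Then $\varphi$ is affine between $u_g(y)$ and $u_{g'}(y)$ for every $y$. There is no confounding at $h$ if either

(a) $u_g(y)\ne u_{g'}(y)$ for all $y$, or

(b) this holds for all but countably many $y$, and $\pi_g$ is continuous.

**Proof:** By (4.1), $s(B,y)=0$ implies $t(B,y)=0$, so $t(\cdot,y)$ has no atoms either. Lyapunov's theorem states that a finite vector of finite atomless signed measures has convex range (Rudin, 1991, Theorem 5.5). By (4.1), the segment from $(u_g(y),v_g(y))$ to $(u_{g'}(y),v_{g'}(y))$ therefore lies on the graph of $\varphi$.

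Every point of $(0,1)$ equals $\{u_g(y)+u_{g'}(y)\}/2$ for exactly one $y$. In case (a), $\varphi$ is thus affine near every point, and so is the identity. In case (b), $\pi_g$ is locally constant off a countable set. It is continuous with countable range, so it is constant. ∎

### 4.2. A Discrete Covariate

Let $B_1,\dots,B_r$ be disjoint sets of covariate histories and put $s_i(y)=s(B_i,y)$. For $b\in\{0,1\}^r$, let

$$F_b(y)=u_g(y)+\sum_i b_i s_i(y).$$

Each $F_b$ is the distribution function $u$ of a regime. By (4.1),

$$\varphi\{F_b(y)\}\ \text{ is an affine function of }b\text{ for each }y. \tag{4.2}$$

**Theorem 4.2:** Suppose NCTI holds at $h$. Take $r=2$, and let $W(y)$ be the smallest interval containing the four numbers $F_b(y)$.

(a) If $s_1(y)s_2(y)\ne0$ and $\varphi$ is convex or concave on $W(y)$, then $\varphi$ is affine on $W(y)$.

(b) If $s_1(y)s_2(y)\neq0$ for all $y$, and $\varphi$ is convex or concave on one interval $W(y_0)$, there is no confounding at $h$.

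**Proof:** (a) Order the four numbers as $w_1<w_2\le w_3<w_4$. The extremes come from opposite corners of $\{0,1\}^2$. So by (4.2),

$$w_1+w_4=w_2+w_3,\qquad \varphi(w_1)+\varphi(w_4)=\varphi(w_2)+\varphi(w_3). \tag{4.3}$$

A convex or concave function lies on one side of its chord over $[w_1,w_4]$. By (4.3) it touches the chord at $w_2$, and hence equals the chord.

(b) By (a), $\varphi$ agrees with an affine function $f$ on $W(y_0)$. Let $[\alpha,\beta]$ be the largest interval containing $W(y_0)$ on which $\varphi=f$, and suppose $\beta<1$. The $w_i$ are continuous and strictly increasing in $y$, so $w_4(y_1)=\beta$ for some $y_1\ge y_0$. For $y$ slightly above $y_1$, the points $w_1,w_2,w_3$ remain in $[\alpha,\beta]$. Then (4.3) gives $\varphi(w_4)=f(w_4)$, contrary to the choice of $\beta$. Thus $\beta=1$. Likewise $\alpha=0$. ∎

**Remark:** By (a), an effect of later treatment in two strata at a single $y$ rules out every strictly monotone selection function. The shape condition in (b) holds whenever a selection function is monotone on a half-line, since $W(y)$ shrinks to $0$ or $1$ in the tails. This covers the logistic selection model (9.1) of Robins (1997) with any polynomial in the blipped-down outcome.

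The conditions on $s$ can be replaced by conditions on the observed data.

**Corollary 4.1:** Suppose there is no confounding at time $K$, and that for all histories and all $y$,

$$P(Y\le y\mid\bar\ell_K,\bar a_{K-1},A_K=1)<P(Y\le y\mid\bar\ell_K,\bar a_{K-1},A_K=0). \tag{4.4}$$

Suppose also that either

(i) the law of $L_K$ given any past has no atoms, or

(ii) that law is never degenerate, and at each history some selection function is monotone on a half-line.

Then NCTI holds at all histories if and only if sequential randomization holds.

**Proof:** Sequential randomization gives (3.2) with $\varphi$ the identity. For the converse, use backward induction on $m<K$. At $h$, let $g$ withhold all further treatment, and let $g'$ differ from $g$ only by treating at time $K$. There is no confounding after time $m$, so each $u_{g_B}$ is given by the G-computation formula. Thus $s(B,y)$ is the integral over $B$ of the difference of the two sides of (4.4), with respect to $\prod_{j>m}dP(\ell_j\mid\bar\ell_{j-1},\bar a_{j-1})$.

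In case (i), apply Theorem 4.1(a). In case (ii), choose two disjoint sets of positive measure and apply Theorem 4.2(b). ∎

The shape condition in Theorem 4.2(b) cannot be dropped. Appendix 3 constructs a confounded study with a binary covariate in which NCTI holds and $s_1,s_2$ are everywhere positive. Its selection function oscillates infinitely often in both tails. The next theorem limits the size of all such exceptions.

**Theorem 4.3:** Suppose NCTI holds at $h$ and $\varphi$ has Lipschitz constant $\Lambda$. Let $\tau,\sigma>0$ be such that $|s_i(y)|\ge\sigma$ for $i=1,\dots,r$ whenever some $F_b(y)$ lies in $[\tau,1-\tau]$. Then

$$\sup_w|\varphi(w)-w|\le\max\{2\Lambda\tau,\ 16\Lambda\sigma^{-2}2^{-r}\}. \tag{4.5}$$

The proof is in Appendix 2. The left side of (4.5) is the Kolmogorov distance between the two treatment groups under any regime.

**Remark:** If $\sigma=c\tau/r$ is admissible for all $\tau$, with $c$ fixed, the bound is $O(\Lambda r^{2/3}2^{-r/3})$. With $n$ further binary measurements there are $r=2^n$ histories, so the bound is then doubly exponentially small in $n$. I do not know whether some finite $r\ge3$ forces the confounding to be exactly zero.

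## 5. Rank Similarity for a Single Treatment

We now stop comparing regimes that differ after time $m$. A *plan* is a rule for the treatments after time $m$. We say that $A_m$ is *rank similar under a plan* if the two outcomes obtained by setting $A_m$ to 0 or to 1, and then following that plan, are rank similar. Each plan may now have its own confounding curve, so (4.1) is lost. The results of this section hold whether or not plans may use the value given to $A_m$.

An analysis of a single treatment makes this assumption for whatever policy of later care happened to prevail. For example, Chernozhukov and Hansen (2005) assume that the ranks of the two counterfactual outcomes have the same law given variables that determine treatment. The ranks then have the same law in each treatment group, which is rank similarity in our sense.

### 5.1. Two Plans

Let $Y_{aj}$ be the outcome when $A_m$ is set to $a$ and plan $j\in\{0,1\}$ follows. Let $u_{aj}$ and $v_{aj}$ be its distribution functions in the two groups. If an independent coin selects plan 1 with probability $x$, the distribution functions become

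$$u_{ax}=(1-x)u_{a0}+xu_{a1},\qquad v_{ax}=(1-x)v_{a0}+xv_{a1}. \tag{5.1}$$

The effect of $A_m$ on quantiles among the untreated is $\lambda_x=u_{1x}^{-1}\circ u_{0x}$. Define

$$\mathcal X=\{x\in[0,1]:v_{1x}\circ\lambda_x=v_{0x}\},\qquad \mathcal J=\{y:\lambda_0(y)\ne\lambda_1(y)\}.$$

The closed set $\mathcal X$ consists of the policies under which $A_m$ is rank similar. The open set $\mathcal J$ consists of the outcome values at which its effect depends on the plan.

**Theorem 5.1:** The following are equivalent.

(a) $\mathcal X$ has positive Lebesgue measure.

(b) $\mathcal X=[0,1]$.

(c) $\mathcal X$ contains 0 and 1, and on each component interval of $\mathcal J$ the selection functions of $Y_{00}$ and $Y_{01}$ equal one and the same constant.

In particular, if $\mathcal J=\mathbb R$ and (a) holds, each $Y_{aj}$ is independent of $A_m$ given $h$.

The proof is in Appendix 1. Its idea is to stack the confounding curves of the policies $x$ into a surface in three dimensions. By (5.1), holding $y$ fixed traces a straight line on this surface. Under rank similarity the treatments $a=0$ and $a=1$ generate the same surface, and over $\mathcal J$ they supply two different families of lines. A doubly ruled surface is a plane or a nonsingular quadric. The two families merge at the ends of a component of $\mathcal J$, which cannot happen on such a quadric. On a plane, the confounding curves are straight.

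**Example (5.1):** Let $U$ given $A_m$ be $N(A_m,1)$, and let $Y_{0j}=U+j$ and $Y_{1j}=U+1-j$. Under either plan, treatment has the same effect on every subject. Rank similarity holds at $x=0$ and $x=1$, and by symmetry at $x=1/2$. But $\mathcal J=\mathbb R$ and there is confounding, so it fails for almost every $x$. Thus "almost every" cannot be improved to "every $x$ in $(0,1)$."

### 5.2. All Randomized Policies

Suppose the later covariates take finitely many values. A randomized policy then specifies a probability of treatment at each of finitely many later histories, and is a point of a cube $[0,1]^N$.

**Corollary 5.1:** Suppose there is a value $y$ such that

(i) the effect $\lambda(y)$ is not the same under all plans, and

(ii) for some plan, the selection function of the outcome with $A_m$ set to 0 is not constant in any neighborhood of $y$.

Then the randomized policies under which $A_m$ is rank similar form a set of Lebesgue measure zero.

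**Proof:** Suppose the set has positive measure. The distribution functions are affine in each coordinate of the policy, so Theorem 5.1 applies on every line parallel to an axis. By Fubini's theorem and (a)⇒(b), the set contains $[0,1]\times E$ for some $E$ of positive measure. Induction on $N$, applied to each slice, shows that it is the whole cube.

A coin toss between two plans is itself a point of the cube. Indeed, the coin can be tossed at the first history where the plans disagree, after which past treatment shows which plan is in force. Let plan 0 be the plan in (ii). By (i), plan 1 can be chosen so that $y\in\mathcal J$. Then (b) holds and (c) fails, a contradiction. ∎

### 5.3. Deterministic Plans

A continuous covariate can do the work of the coin, by the purification argument of Dvoretzky, Wald and Wolfowitz (1951). Suppose plans 0 and 1 agree before time $k$. Let $Z_a$ be the covariate history through time $k$ when $A_m$ is set to $a$.

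**Corollary 5.2:** Suppose $Z_0$ and $Z_1$ have no atoms in either treatment group. Suppose that, for every Borel set $B$, $A_m$ is rank similar under the plan that follows plan 1 when the covariate history lies in $B$, and plan 0 otherwise. Then (c) of Theorem 5.1 holds.

**Proof:** Write $u_{aB}$ and $v_{aB}$ for the distribution functions under this plan. Fix $x$ and $y$, and put $y'=\lambda_x(y)$. Lyapunov's theorem, applied to four measures, gives a set $B$ with

$$(u_{0B}(y),v_{0B}(y),u_{1B}(y'),v_{1B}(y'))=(u_{0x}(y),v_{0x}(y),u_{1x}(y'),v_{1x}(y')).$$

The first and third entries are equal. By rank similarity, so are the second and fourth. Hence $\mathcal X=[0,1]$. ∎

**Remark:** The proof of Theorem 5.1 uses only (5.1). The index $j$ may therefore stand for any later event, recorded or not, that occurs independently of $A_m$ and the counterfactuals. If such an event modifies the quantile effect at a point where there is selection on the outcome, rank similarity requires its frequency to lie in a set of measure zero. An argument for rank similarity that makes no reference to this frequency is in effect an argument against either the interaction or the confounding.

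## 6. An Assumption That Permits Confounding

NCTI holds the treatment map fixed across groups. We can instead hold the map between groups fixed across regimes:

$$q_h=v_g^{-1}\circ u_g\quad\text{does not depend on }g,\text{ at each history }h. \tag{6.1}$$

Quantile maps between treatment groups were used for sensitivity analysis by Robins, Rotnitzky and Scharfstein (2000). The two ways of transporting a quantile map were distinguished, in another setting, by Athey and Imbens (2006). For differences of means the two assumptions coincide. For distributions, (6.1) is preserved under mixtures of regimes and (3.2) is not.

Let $\gamma_h$ be the blip function of the SNDM. Among subjects with history $h$ and $A_m=1$, it maps quantiles of the outcome under "treat at $m$ and never again" to quantiles under "never treat from $m$ on."

**Theorem 6.1:** Take any law of the observed data with treatment probabilities in $(0,1)$ and continuous, strictly increasing conditional distribution functions for $Y$. Take any measurable family $\{\gamma_h\}$ of increasing homeomorphisms of $\mathbb R$.

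(a) There is a joint law of observed and counterfactual data that has this observed law and these blip functions, and satisfies (6.1).

(b) Under (6.1), the observed law and the blip functions determine the law of every $Y_g$.

(c) If also every $\gamma_h$ is the identity, every $Y_g$ has the law of $Y$.

**Proof:** (b) We compute $F_g(y\mid h)=P(Y_g\le y\mid h)$ backward in time. If $g$ assigns $a$ at $h$, let

$$G_g(y)=P(Y_g\le y\mid h,A_m=a)=\int F_g(y\mid h,a,\ell)\,dP(\ell\mid h,a).$$

For $m=K$, $G_g$ is an observed distribution function. Let $G_0$ and $G_1$ denote $G_g$ for the regimes that give 0 or 1 at time $m$ and nothing later. For the first of these, $u=G_0$ and $v=G_1\circ\gamma_h^{-1}$. Therefore

$$q_h=\gamma_h\circ G_1^{-1}\circ G_0, \tag{6.2}$$

and by (6.1),

$$F_g(\cdot\mid h)=\begin{cases}(1-p)\,G_g+p\,G_g\circ q_h^{-1},& a=0,\\[2pt] (1-p)\,G_g\circ q_h+p\,G_g,& a=1.\end{cases} \tag{6.3}$$

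(c) By backward induction, $G_g=P(Y\le\cdot\mid h,A_m=a)=G_a$. Then (6.2) and (6.3) give $F_g(\cdot\mid h)=(1-p)G_0+pG_1=P(Y\le\cdot\mid h)$.

(a) We construct, backward in time, a law $Q_h$ for the observed future and all counterfactuals that extend $h$. Let $R_a$ be the law obtained by drawing $L_{m+1}$ from its observed law given $(h,a)$ and then drawing from $Q_{(h,a,L_{m+1})}$. For $m=K$, let $R_a$ be the observed law of $Y$ given $(h,a)$. Define $q_h$ by (6.2).

Draw $A_m$ with probability $p$, and independently make one draw from each of $R_0$ and $R_1$. The draw from $R_{A_m}$ supplies the observed future and the counterfactuals that begin with $A_m$. The other draw supplies the remaining counterfactuals, after all its outcomes are transformed by $q_h$ if $A_m=1$, or by $q_h^{-1}$ if $A_m=0$.

Then (6.1) holds at $h$, and by (6.2) the blip function there is $\gamma_h$. Given any later observed history $h'$, the variables that extend $h'$ have law $Q_{h'}$, so the same is true at $h'$. ∎

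Eqs. (6.2) and (6.3) reduce to the G-computation formula when every $q_h$ is the identity. By (a) and (6.2), the $q_h$ may be chosen freely, so (6.1) restricts neither the observed data nor the amount of confounding.

**Remark:** Assumption (6.1) is essentially the only one of its kind. Let $T$ be a rule that converts the outcome law of one group into that of the other. To apply to arbitrary regimes and to coin tosses between them, $T$ must preserve mixtures. Suppose also that $T$ is a homeomorphism of the set of laws on $\mathbb R$, in the weak topology. Then it permutes the extreme points, which are the point masses, and so defines a homeomorphism $q$ of $\mathbb R$. Since finite mixtures of point masses are dense, $T$ transforms every law by $q$. If $q$ is increasing, this is (6.1).

**Remark:** NCTI restricted to non-dynamic regimes is also compatible with every observed law and blip function. In the construction for (a), put $\varphi=G_1\circ\gamma_h^{-1}\circ G_0^{-1}$. Transform the outcome of each fixed treatment sequence by its own increasing map, chosen to give it distribution function $\varphi\circ G_g$ if $A_m=1$, or $\varphi^{-1}\circ G_g$ if $A_m=0$. The restrictions found in Section 4 thus come entirely from the dynamic regimes.

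## Appendix 1: Proof of Theorem 5.1

By (5.1), $\lambda_x(y)$ lies between $\lambda_0(y)$ and $\lambda_1(y)$. So all the maps $\lambda_x$ agree off $\mathcal J$, and all carry a given component $I$ of $\mathcal J$ onto the same interval $I'$.

That (b) implies (a) is clear.

**(c) implies (b).** For $y\notin\mathcal J$, the equation $v_{1x}\{\lambda_x(y)\}=v_{0x}(y)$ is a weighted average of the equations for $x=0$ and $x=1$.

On a component $I$, (3.1) gives constants $\kappa,c_0,c_1$ with $v_{0j}=\kappa u_{0j}+c_j$. Since $j\in\mathcal X$, also $v_{1j}=\kappa u_{1j}+c_j$ on $I'$. Put $c_x=(1-x)c_0+xc_1$. For every $x$ we obtain

$$v_{0x}=\kappa u_{0x}+c_x\ \text{ on }I,\qquad v_{1x}=\kappa u_{1x}+c_x\ \text{ on }I'. \tag{A1.1}$$

Because $u_{1x}\circ\lambda_x=u_{0x}$, it follows that $v_{1x}\circ\lambda_x=v_{0x}$ on $I$.

**(a) implies (c).** For $y\notin\mathcal J$, the function $v_{1x}\{\lambda_0(y)\}-v_{0x}(y)$ is affine in $x$ and vanishes on $\mathcal X$. So it vanishes for all $x$. It remains to prove (A1.1) on each component $I$, since (A1.1) then gives both $\mathcal X=[0,1]$ and the constancy in (c).

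In the space with coordinates $(x,u,v)$, define the lines

$$\ell(y)=\{(x,u_{0x}(y),v_{0x}(y)):x\in\mathbb R\},\qquad \ell'(y')=\{(x,u_{1x}(y'),v_{1x}(y')):x\in\mathbb R\}.$$

By strict monotonicity, two lines of the same family never meet in the slab $0\le x\le1$.

We use the following classical facts about real projective 3-space (Hilbert and Cohn-Vossen, 1952, §3; Harris, 1992, Lecture 2).

- Three pairwise skew lines lie on a nonsingular quadric.
- A line with three points on a quadric lies in it.
- The lines on a nonsingular ruled quadric form two disjoint compact families, and two distinct lines on it meet only if they belong to different families.

Fix a Lebesgue density point $x_0\in\mathcal X\cap(0,1)$.

*Step 1: Most nearby lines meet.* Let $y_0\in I$ and $y_0'=\lambda_{x_0}(y_0)$. Put $d_j(y,y')=u_{0j}(y)-u_{1j}(y')$. At $(y_0,y_0')$ we have $(1-x_0)d_0+x_0d_1=0$. The $d_j$ are not both zero there, because $y_0\in\mathcal J$. So near this point they are nonzero and of opposite signs. Hence

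$$\xi(y,y')=\frac{d_0}{d_0-d_1}$$

lies in $(0,1)$ and satisfies $y'=\lambda_\xi(y)$. If $\xi\in\mathcal X$, the lines $\ell(y)$ and $\ell'(y')$ meet in the slab, at $x=\xi$.

Use the coordinates $\theta=u_{00}(y)+u_{01}(y)$ and $\theta'=u_{10}(y')+u_{11}(y')$. The partial derivatives of $\xi$ with respect to $d_0$ and $d_1$ are

$$-d_1/(d_0-d_1)^2\quad\text{and}\quad d_0/(d_0-d_1)^2.$$

They have the same sign and are locally bounded away from zero and infinity. When $\theta$ increases, $d_0$ and $d_1$ both increase, and their increments sum to that of $\theta$. So, locally, $\xi$ is bi-Lipschitz in $\theta$, uniformly in $\theta'$. The same holds with $\theta$ and $\theta'$ exchanged.

Consider a square of side $\epsilon$ in these coordinates, centered at $(y_0,y_0')$. On it, $|\xi-x_0|=O(\epsilon)$. Since $x_0$ is a density point, the set where $\xi\notin\mathcal X$ has length $o(\epsilon)$ in every row and column, uniformly. Choose $\epsilon$ so that this length is below $\epsilon/5$. We obtain open intervals $J\ni y_0$ and $J'\ni y_0'$ with the following property:

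> (P) Given any four lines from one of the families $\{\ell(y):y\in J\}$ and $\{\ell'(y'):y'\in J'\}$, infinitely many lines of the other family meet all four in the slab.

*Step 2: These lines lie on a plane or a nonsingular quadric.* Suppose first that two distinct lines $\ell(y_1),\ell(y_2)$, with $y_1,y_2\in J$, lie in a plane $S$. Given $y\in J$, use (P) to choose two lines $\ell'$ that meet $\ell(y_1)$, $\ell(y_2)$ and $\ell(y)$ in the slab. Each has two distinct points in $S$ and so lies in $S$. They meet $\ell(y)$ at distinct points, so $\ell(y)\subset S$.

Otherwise the lines $\ell(y)$, $y\in J$, are pairwise skew. Let $S$ be a nonsingular quadric through three of them. Given $y\in J$, choose three lines $\ell'$ that meet these three and $\ell(y)$ in the slab. Each has three distinct points on $S$ and so lies in $S$. They meet $\ell(y)$ at three distinct points, so again $\ell(y)\subset S$.

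In both cases each $\ell'(y')$, $y'\in J'$, meets infinitely many of the $\ell(y)$ at distinct points, and so lies in $S$.

*Step 3: The surface is a single plane.* Planes and nonsingular quadrics are irreducible, so two different ones share only finitely many lines. The surface $S$ is therefore locally constant as a function of $y_0$. Since $I$ is connected, one surface $S$ contains $\ell(y)$ for all $y\in I$ and $\ell'(y')$ for all $y'\in I'$.

Suppose $S$ is a quadric. For $y\in I$, the lines $\ell(y)$ and $\ell'\{\lambda_{x_0}(y)\}$ are distinct and meet. They therefore belong to different families of lines on $S$. Let $y$ tend to the left end $y_*$ of $I$.

- If $y_*$ is finite, then $y_*\notin\mathcal J$, and we showed above that $\ell(y_*)=\ell'\{\lambda_0(y_*)\}$.
- If $y_*=-\infty$, both lines tend to the line $u=v=0$.

Either way the two lines have a common limit. This is impossible, because the two families are compact and disjoint.

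So $S$ is a plane. It contains a line along which $x$ varies. It also contains two points with the same $x$, between which $u$ and $v$ both increase strictly. Its equation is therefore $v=\kappa u+(1-x)c_0+xc_1$ with $\kappa>0$. This is (A1.1).

Finally, if $\mathcal J=\mathbb R$, letting $y\to\pm\infty$ in (A1.1) gives $c_x=0$ and $\kappa=1$. ∎

## Appendix 2: Proof of Theorem 4.3

The argument combines a pigeonhole step with the maximum principle used for converses of the mean value theorem (Kellogg, 1934).

Let $D$ be the left side of (4.5), and suppose $D>2\Lambda\tau$. Choose the sign in $\psi(w)=\pm\{\varphi(w)-w\}$ so that $\max\psi=D$. Since $\varphi$ is increasing and $\Lambda\ge1$, $\psi$ has Lipschitz constant $\Lambda$. It vanishes at 0 and 1. Let $w$ maximize

$$\chi(z)=\psi(z)-2Dz(1-z),\qquad 0\le z\le1.$$

Then $\psi(w)\ge\chi(w)\ge D/2$, and so $\tau<w<1-\tau$.

For each $b\in\{0,1\}^r$, let $y_b=F_b^{-1}(w)$. The increments of every $F_b$ are bounded by those of $u_g+u_{g'}$, which takes values in $(0,2)$. Among the $2^r$ points $y_b$ there are two, indexed by $b\ne b'$, at which this sum differs by at most $2/(2^r-1)$. At $y=y_b$ we therefore have

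$$F_b(y)=w,\qquad F_{b'}(y)=w+\eta,\qquad|\eta|\le2^{2-r}.$$

Exchange between $b$ and $b'$ one coordinate in which they differ. The two new vectors give the values $w+e$ and $w+\eta-e$, where $\sigma\le|e|\le1$. By (4.2),

$$\psi(w)+\psi(w+\eta)=\psi(w+e)+\psi(w+\eta-e).$$

The function $\chi$ is largest at $w$ and has Lipschitz constant $3\Lambda$. Hence

$$-4De(e-\eta)=\chi(w)+\chi(w+\eta)-\chi(w+e)-\chi(w+\eta-e)\ \ge\ \chi(w+\eta)-\chi(w)\ \ge\ -3\Lambda|\eta|.$$

If $|\eta|\le\sigma/4$, then $e(e-\eta)\ge3\sigma^2/4$, and so $D\le4\Lambda\sigma^{-2}2^{-r}$. If $|\eta|>\sigma/4$, then $16\Lambda\sigma^{-2}2^{-r}>1\ge D$. ∎

## Appendix 3: A Confounded Study in Which NCTI Holds

We first move a parallelogram along a polygonal curve, keeping all four corners on the curve.

For integers $n$, let $r_n=0.9^{|n|}$. Let $e_n=(2,1)$ for even $n$ and $e_n=(1,2)$ for odd $n$. Let $\Gamma$ be the polygonal curve with vertices $C_n=\sum_{j<n}r_je_j$. Rescale the axes so that $\Gamma$ runs from $(0,0)$ to $(1,1)$. It is then the graph of an increasing homeomorphism $\varphi$ other than the identity.

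Write $P\prec Q$ if $Q-P$ is a combination of $e_0$ and $e_1$ with both coefficients positive. Put $M_n=C_n+C_{n+5}$ and $N_n=C_{n+2}+C_{n+3}$. Then $M_n\prec M_{n+1}$, $N_n\prec N_{n+1}$, and

$$\begin{aligned}
M_n-N_n&=(r_{n+4}-r_n)\,e_n+(r_{n+3}-r_{n+1})\,e_{n+1},\\
N_{n+1}-M_n&=(r_n+r_{n+2}-r_{n+4})\,e_n+r_{n+1}\,e_{n+1},\\
M_{n+1}-N_n&=r_{n+4}\,e_n+(r_{n+5}+r_{n+3}-r_{n+1})\,e_{n+1}.
\end{aligned}$$

In the first line the coefficients are both positive, both zero, or both negative. In the other two lines they are positive, since $0.9^2+0.9^4>1$. So the distinct points among the $M_n$ and $N_n$ form a chain under $\prec$. Let $S(y)$ be the piecewise linear path that visits them in order at the integers.

Between $M_n$ and $M_{n+1}$, write $S=M_n+\alpha e_n+\beta e_{n+1}$, and set

$$P_{00}=C_n+\alpha e_n,\qquad P_{11}=C_{n+5}+\beta e_{n+1}.$$

Between $N_n$ and $N_{n+1}$, write $S=N_n+\alpha' e_n+\beta' e_{n+1}$, and set

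$$P_{10}=C_{n+2}+\alpha' e_n,\qquad P_{01}=C_{n+3}+\beta' e_{n+1}.$$

Each $P_b(y)$ traverses $\Gamma$ at positive speed, and $P_{00}+P_{11}=S=P_{10}+P_{01}$. While $S$ is between $M_n$ and $M_{n+1}$ it has already passed $N_{n-1}$, so $P_{10}$ and $P_{01}$ have passed $C_{n+1}$. Both are therefore always strictly ahead of $P_{00}$.

Let $F_b$ be the first coordinate of $P_b$. These are distribution functions with positive densities $f_b$. They satisfy $F_b=F_{00}+b_1s_1+b_2s_2$ with $s_1,s_2>0$. Put $\mu=\min_bf_b$ and

$$k_{i0}=\mu/2+(s_i')^-,\qquad k_{i1}=\mu/2+(s_i')^+,\qquad i=1,2.$$

Then $f_b=k_{1b_1}+k_{2b_2}$. Also $\int k_{i0}=\int k_{i1}$, because $s_i$ vanishes at $\pm\infty$.

Now take $K=1$, no baseline covariate, and $P(A_0=1)=1/2$. Let $A_0$ have no effect on $L_1$ or $Y$. Given $A_0=0$, let $L_1=i$ with probability $\int k_{i0}$. Given also $L_1=i$, let the outcome under second treatment $j$ have density proportional to $k_{ij}$, independently for $j=0,1$. Given $A_0=1$, do the same with the second coordinates of the $P_b$. Assign $A_1$ by an independent fair coin.

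A regime that gives second treatment $b_i$ when $L_1=i$ has $(u_g,v_g)=P_b$. So (3.2) holds at time 0, with a curve $\varphi$ other than the identity. It holds at time 1 by randomization. Thus NCTI holds and the second treatment has an effect in both strata at every $y$, yet $A_0$ is confounded.
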